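# Sensor Scheduling Without a Controller: One Model-Free Rule Is Within a Constant Factor of the Best Non-Communicating Policy for Stationary Reversible Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study energy-efficient tracking by $n$ sensors that have no central controller, receive no messages, and do not know how the target moves. An awake sensor costs $c$ per slot, and a sleeping sensor costs $1$ whenever the target is in its cell. We analyze a single rule: a sensor that last saw the target $a$ slots ago wakes with probability $(1+2ca)^{-1/2}$. For every stationary reversible Markov target, with discrete or continuous states and cells of any shape, and for every $c$, the long-run cost of this rule is within an absolute constant factor of the best non-communicating policy designed with full knowledge of the model. Both costs are determined, up to that factor, by an explicit functional of return times. If each cell is one state and the transition matrix has nonnegative eigenvalues, the factor is $4$. For lazy simple random walk and any fixed tracking error in $(0,1)$, it follows that non-communicating networks need $\Theta(\log^2 n)$ awake sensors on a ring, $\Theta(n/\log n)$ on a planar torus, and $\Theta(n)$ on higher-dimensional tori. The constant-factor guarantee fails without reversibility.

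## I. Introduction

A battery-powered sensor should sleep while the target is elsewhere, but a sleeping sensor cannot tell when the target has come back. A central controller resolves this difficulty by following the target and waking the sensors near it. Without a controller, each sensor has to spend energy to learn whether its energy is worth spending.

Atia, Veeravalli and Fuemmeler [1] formulated centralized scheduling as a partially observable Markov decision process (POMDP) whose cost adds energy to tracking errors. They gave $\mathrm{Q}_{\mathrm{MDP}}$ and point-based policies, together with lower bounds, and compared them numerically. They closed with two problems: scheduling when there is no controller, and scheduling when the motion statistics are unknown.

We address both problems at once, in the case where sensors get no scheduling information from one another. Sensors may still report their detections to a user. The per-sensor decomposition that [1] obtains from an observable-after-control approximation is then exact. Each subproblem, however, remains a POMDP over the entire state of the target, and a well-informed sensor might use its model and its last observation to time the next visit.

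Our main result is that, for reversible motion, all of this information is worth at most a constant factor. The age of the last detection is enough, and the same function of the age works for every model. More precisely, we prove the following.

1. The *square-root rule* has a cost bound on every individual trajectory (Proposition 1).
2. For a stationary reversible chain with nonnegative eigenvalues and one state per cell, its long-run cost is at most $4$ times the best cost attainable without communication (Theorem 1).
3. For an arbitrary stationary reversible chain and arbitrary cells, the same holds with an absolute constant in place of $4$ (Theorem 2). This covers continuous positions, several independent reversible targets, and random detection failures.
4. In the setting of item 3, giving each disjoint group of at most $k$ sensors its own controller improves on the rule by a factor of at most $O(k)$ (Corollary 3).

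Earlier work on this tracking problem retains a controller. This includes the sleep-timer policies of [2], [3] and the scheme of [4]. Chattopadhyay and Mitra [5] treat distributed sensor selection and unknown parameters, using consensus messages between sensors. Closer to our subproblem is event capture by one rechargeable sensor, which has been studied for a known two-state event process [6] and a known renewal process [7]. Square-root inspection rates are classical in reliability theory [8], [9]. In those inspection models a failure persists until it is found, whereas a visit of the target can pass unnoticed. We know of no earlier constant-factor characterization of the problem considered here.

Our proofs borrow several known ideas. The rule balances two costs, as rent-or-buy algorithms do [10]. The first lower bound is a guessing argument in the sense of [11], [12]. The second uses the spectral representation of passage times of reversible chains [13] and the maximal inequality of Stein and Rota [14], [15].

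Section II defines the models. Section III presents the rule and the lower bounds. Section IV derives tradeoffs for specific networks, and Section V concludes.

## II. Scheduling Problem

We consider two models of increasing generality. In both, the target state $b_t$ is a stationary Markov chain with kernel $P$ and invariant probability $\pi$, and sensor $\ell\in\{1,\dots,n\}$ monitors a set of states $S_\ell$, called its cell. The chain is *reversible* if $\pi(dx)P(x,dy)=\pi(dy)P(y,dx)$. The letter $C$ denotes absolute constants, which may change from line to line.

### A. Simple model

The chain is irreducible on $\{1,\dots,n\}$ and $S_\ell=\{\ell\}$. This is the sensing model of [1, Sec. II-A].

### B. General cells and continuous states

The chain lives on any standard Borel space, and the cells are any measurable sets. Reversible examples include random walks on weighted undirected graphs and sampled reflected Brownian motion in a rectangle.

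Several independent reversible targets also form a reversible chain, and $S_\ell$ can be the event that some target is near sensor $\ell$. Random detection failures are included by appending independent marks to the state and letting $S_\ell$ contain only the detectable visits. Charging for the undetectable visits would add the same amount to the cost of every policy.

### C. Policies and cost

Let $u_{t,\ell}=1$ if sensor $\ell$ is awake in slot $t$, and $u_{t,\ell}=0$ otherwise. A *visit* is a slot with $b_t\in S_\ell$. It is a *detection* if the sensor is awake and a *miss* if it is not. For an energy price $c>0$ and a horizon $H$, the cost per slot is

$$
J_H=\frac1H\,\mathsf E\sum_{t=1}^H\sum_{\ell=1}^n\Big(c\,u_{t,\ell}+\mathbf 1\{b_t\in S_\ell,\ u_{t,\ell}=0\}\Big).\tag{1}
$$

In the simple model the per-slot cost is that of [1]. We use a stationary start and a fixed horizon in place of the termination state used there. Long-run quantities are upper limits as $H\to\infty$.

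A policy is **autonomous** if $u_{t,\ell}$ is a function of $t$, of a random seed independent of the target, and of $(b_1,\dots,b_r)$, where $r<t$ is the time of the last detection by sensor $\ell$. We set $r=0$ if there has been none. The function may depend on the whole model, and the sensors may share the seed.

Every non-communicating policy is autonomous. The class is in fact larger, since each detection reveals the entire past trajectory. Its only restriction is that a sensor gets no news between its own detections. We write $J_H^*$ for the infimum of (1) over autonomous policies.

### D. A return-time functional

Define

$$
\varphi(t)=\sqrt{1+2ct}-1 .
$$

This function is increasing and concave with $\varphi(0)=0$, so it is subadditive. Also, $\varphi(t)/\sqrt t$ is increasing, and

$$
\varphi(t)\big(2+\varphi(t)\big)=2ct,\qquad \tfrac12\min\{ct,\sqrt{ct}\}\le\varphi(t)\le\min\{ct,\sqrt{2ct}\}.\tag{2}
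$$

For a measurable set $A$, let $T_A=\min\{t\ge1:b_t\in A\}$ and

$$
\operatorname{cap}(A)=\mathsf E\big[\varphi(T_A);\,b_0\in A\big].
$$

Kac's formula gives $\operatorname{cap}(A)\le c\,\mathsf E[T_A;b_0\in A]\le c$. Finally, put

$$
\Phi(S)=\inf_{A\subseteq S}\big\{\pi(S\setminus A)+\operatorname{cap}(A)\big\},\qquad \Phi=\sum_{\ell=1}^n\Phi(S_\ell).\tag{3}
$$

In words, we give up part of the cell and pay $\varphi(g)$ for each gap of length $g$ between visits to the rest. In the simple model,

$$
\Phi=\sum_\ell\pi_\ell\min\{1,m_\ell\},\qquad m_\ell=\mathsf E\big[\varphi(T_{\{\ell\}})\mid b_0=\ell\big].\tag{4}
$$

## III. Approximate Solution and Lower Bounds

The *age* $a_t$ of a sensor in slot $t$ is $t$ minus the time of its last detection before $t$. If there has been no detection, $a_t=t$.

**Square-root rule.** In each slot, using a fresh coin, the sensor wakes with probability

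$$
p(a_t)=\frac1{1+\varphi(a_t)}=\frac1{\sqrt{1+2ca_t}} .
$$

The rule needs one counter. It does not use $P$, $n$, $H$ or the shapes of the cells. Let $J_H^{\mathrm{sq}}$ denote its cost.

**Theorem 1 (simple model).** *In the simple model, suppose that $P$ is reversible and has nonnegative eigenvalues. Then for all $c>0$ and $H\ge1$,*

$$
\sum_\ell\pi_\ell\frac{m_\ell}{1+m_\ell}\ \le\ J_H^*\ \le\ J_H^{\mathrm{sq}}\ \le\ 2\sum_\ell\pi_\ell\min\{1,m_\ell\}+n\sqrt{2c/H}.
$$

*In particular, $J_H^{\mathrm{sq}}\le4J_H^*+n\sqrt{2c/H}$.*

The eigenvalue condition holds, for example, if the target stays in place with probability at least $1/2$.

**Theorem 2 (general model).** *There is an absolute constant $C_0$ such that, for every stationary reversible chain, all cells, all $c>0$ and all $H\ge1$,*

$$
\Phi/C_0\ \le\ J_H^*\ \le\ J_H^{\mathrm{sq}}\ \le\ 2\Phi+n\sqrt{2c/H}.
$$

The value of $C_0$ given by our proof is large, and we have not optimized it.

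### A. Cost of the square-root rule

The upper bound requires no probabilistic model of the target.

**Proposition 1.** *Fix one sensor and any set $V\subseteq\{1,\dots,H\}$ of visit times. Let $V'=\{t_1<\dots<t_k\}$ be any subset of $V$, and let $t_0=0$. Under the square-root rule,*

$$
\mathsf E[\text{misses}]\le|V\setminus V'|+\sum_{i=1}^k\varphi(t_i-t_{i-1}),\qquad c\,\mathsf E[\text{awake slots}]\le\mathsf E[\text{misses}]+\varphi(H).
$$

*Proof.* Since $1-p(a)=p(a)\varphi(a)$, conditioning on the past gives

$$
\mathsf E[1-u_t]=\mathsf E[u_t\varphi(a_t)].\tag{5}
$$

Suppose that $t_i$ is detected. Let $t_j$ be the previous detected element of $V'$, or $t_0$ if there is none. Then $a_{t_i}\le t_i-t_j$, so subadditivity gives

$$
\varphi(a_{t_i})\le\sum_{r=j+1}^i\varphi(t_r-t_{r-1}).
$$

Different detections use disjoint ranges of $r$. Summing (5) over $V'$, and counting all other visits as missed, proves the first bound.

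For the second bound, concavity gives $c\,p(a)=\varphi'(a)\le\varphi(a)-\varphi(a-1)$. These terms telescope between consecutive detections, so

$$
c\sum_{t=1}^Hp(a_t)\le\sum_{t\in V}u_t\varphi(a_t)+\varphi(H).
$$

Take expectations and apply (5). ∎

Now extend the stationary process $b$ to all integer times, and let $V'$ be the visits to a set $A\subseteq S_\ell$. By stationarity, the backward gap at a visit to $A$ has the same law as the forward gap. Hence the expected sum in Proposition 1 is at most $H\operatorname{cap}(A)$. Optimizing $A$ and summing over sensors gives the expected values per slot

$$
\text{misses}\le\Phi,\qquad c\cdot(\text{awake sensors})\le\Phi+n\sqrt{2c/H}.\tag{6}
$$

This proves the upper bounds in both theorems.

### B. Reduction to a stationary schedule

For the lower bounds, fix one sensor with cell $S$ and an autonomous policy of horizon $H$. Let $J$ be this sensor's contribution to (1).

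Cut the two-sided time axis into blocks of $H$ slots, with a uniformly random offset. Run the policy afresh in each block, with independent seeds. The process $(b_t,u_t)$ is then stationary, and

$$
J=c\Pr(u_0=1)+\Pr(b_0\in S,\ u_0=0).\tag{7}
$$

Let $\mathcal F_s$ be generated by the offset, all seeds, and $(b_t)_{t\le s}$. The chain is Markov with respect to this filtration. We use two facts.

**(F1) Plans.** The *plan at time $s$* is the increasing list of all $t\ge1$ such that the sensor would be awake at $s+t$ if it detected nothing strictly between $s$ and $s+t$. The plan is $\mathcal F_s$-measurable. The sensor follows it up to and including its first detection after $s$.

**(F2) Disjoint intervals.** Suppose that a stationary rule marks certain times and assigns disjoint intervals $I_t$ to the marked times $t$. If $\xi_t\ge0$ is jointly stationary with this rule, then

$$
\mathsf E\Big[\sum_{r\in I_0}\xi_r;\ 0\text{ is marked}\Big]\le\mathsf E\xi_0 .
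$$

Indeed, shifting the term with index $r$ by $-r$ turns the left side into the expectation of $\xi_0$ times the number of intervals that contain $0$.

By Poincaré recurrence, a detection in any given measurable set is almost surely followed by another one in that set.

### C. Lower bound for the simple model

The idea is that the numbers of misses and awake slots before the next detection together determine the first return time. Only a few return times can therefore be cheap.

*Proof of Theorem 1.* Let $S=\{\ell\}$. Let $f$ be the law of the return time to $\ell$, and let $f^\downarrow(1)\ge f^\downarrow(2)\ge\cdots$ be its probabilities in decreasing order.

Condition on $\mathcal F_0$, on the event of a detection at time $0$. The plan $z_1<z_2<\cdots$ is then fixed, and the gaps $G_1,G_2,\dots$ between subsequent visits are independent with law $f$. If the next detection comes after $j\ge0$ misses and in the $i$-th awake slot, the cost up to and including it is $j+ci$, and

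$$
G_1+G_2+\dots+G_{j+1}=z_i .
$$

Fix $G_2,G_3,\dots$ as well. Then the pair $(j,i)$ determines $G_1$. The number of pairs with $j+ci\le y$ is at most

$$
\sum_{j\ge0}\frac{(y-j)^+}{c}\le\frac{y+y^2/2}{c}=\varphi^{-1}(y).
$$

The cost is therefore at most $y$ with probability at most $\sum_{r:\varphi(r)\le y}f^\downarrow(r)$. Integrating the complementary probabilities over $y$ shows that its mean is at least

$$
m^\downarrow=\sum_{r\ge1}f^\downarrow(r)\varphi(r).
$$

Let $\alpha=\Pr(b_0=\ell,u_0=1)$. Fact (F2) gives $J\ge\alpha m^\downarrow$, and (7) gives $J\ge\pi_\ell-\alpha$. Eliminating $\alpha$,

$$
J\ge\pi_\ell\,\frac{m^\downarrow}{1+m^\downarrow}.\tag{8}
$$

It remains to show that $f$ is nonincreasing, so that $m^\downarrow=m_\ell$. As operators on $L^2(\pi)$, we have $0\preceq P^2\preceq P\preceq I$. Thus $f(2)\le P^2(\ell,\ell)\le P(\ell,\ell)=f(1)$.

Let $Q$ be the restriction of $P$ to the states other than $\ell$, and let $q(x)=P(x,\ell)$ on those states. Reversibility gives $\pi_\ell f(t)=\langle q,Q^{t-2}q\rangle_\pi$ for $t\ge2$. This is nonincreasing because $0\preceq Q\preceq I$.

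Summing (8) over sensors proves the lower bound. The factor $4$ follows from $\min\{1,m\}\le2m/(1+m)$. ∎

**Remark III.1.** The bound (8) holds for every irreducible chain, reversible or not.

### D. Lower bound for general cells

Two new difficulties arise when a cell contains many states. First, the state seen at a detection may predict the next return time, whose conditional law need not be decreasing. Second, rarely visited parts of the cell may give early warning of a return. We show that neither effect helps by more than a constant factor on average.

Unless marked otherwise, norms and inner products are those of $L^2(\pi)$. For $f\ge0$, let $Mf=\sup_{k\ge0}P^kf$.

**Lemma 1 (Stein [14], Rota [15]).** *If $P$ is reversible, then $\|Mf\|\le3\|f\|$.*

*Proof.* We recall the argument. By reversibility, $P^kf(b_k)=\mathsf E[f(b_0)\mid b_k,b_{k+1},\dots]$, which is a reverse martingale. Also,

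$$
P^{2k}f(b_0)=\mathsf E[P^kf(b_k)\mid b_0]\le\mathsf E\big[\sup_jP^jf(b_j)\mid b_0\big].
$$

Doob's inequality gives $\|\sup_kP^{2k}f\|\le2\|f\|$. Applying this also to $Pf$ gives $\|Mf\|^2\le8\|f\|^2$. ∎

We let the policy itself choose the set $A$ in (3). Put

$$
A=\{x\in S:\Pr(u_0=1\mid b_0=x)\ge\tfrac12\},\qquad W=S\setminus A .
$$

Write $T=T_A$ and $\mathcal E=\{b_0\in A,\ u_0=1\}$. By (7) and the Markov property,

$$
\pi(W)\le2J,\qquad\operatorname{cap}(A)\le2\,\mathsf E[\varphi(T);\mathcal E].\tag{9}
$$

On $\mathcal E$, let $D$ be the first detection time with $D\ge T$. Define the charges

$$
\xi_t=c\,u_t+\mathbf 1\{b_t\in S,u_t=0\}+\mathbf 1\{b_t\in W\},\qquad X=\sum_{t=1}^D\xi_t .
$$

The next detection in $A$ occurs no earlier than $D$. Hence the intervals $(0,D]$ attached to different detections in $A$ are disjoint, and (F2) gives

$$
\mathsf E[X;\mathcal E]\le J+\pi(W)\le3J.\tag{10}
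$$

The next lemma says that a long excursion from $A$ rarely has a small charge. Define

$$
F(j)=\Pr(b_0\in A,\ T\ge j),\qquad\mu(L)=\mathsf E\big[\min\{T/L,1\};\,b_0\in A\big].
$$

**Lemma 2.** *Let $P$ be reversible. For every power of two $L\ge16$ and every $v>0$,*

$$
\Pr\big(\mathcal E,\ L\le T<2L,\ X\le v\big)\le C\,\frac{v(1+v)}{cL}\Big(F(L/8)+\mathbf 1\{v\ge1\}\,\mu(L)\Big).
$$

*Proof.* Denote the event on the left by $\mathcal G$, and put $B=L/8$.

*Step 1: the law of the target during an excursion.* Let $Q$ be the restriction of $P$ to $A^c$. It is a self-adjoint contraction. Functions on $A^c$ are extended by zero. For $x\notin A$, put

$$
q(x)=P(x,A),\qquad g_j(x)=Q^jq(x)=\Pr\nolimits_x(T=j+1).
$$

Reversing time gives, for $s\ge1$,

$$
\Pr(b_0\in A,\ T>s,\ b_s\in dx)=g_{s-1}(x)\,\pi(dx).\tag{11}
$$

It follows that $\|g_j\|^2=\Pr(b_0\in A,\ T=2j+2)$. These norms are nonincreasing in $j$. Averaging over $B/2\le j\le B$ therefore gives

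$$
\|g_j\|^2\le\|g_B\|^2\le\frac{2F(B)}B=\frac{16F(L/8)}L\qquad(j\ge B).\tag{12}
$$

*Step 2: a quiet time.* On $\mathcal G$, call an integer $s\in[L/4,L/2)$ *quiet* if

$$
\sum_{r=s+1}^{s+t}\xi_r\le\frac{8vt}L\qquad\text{for all }1\le t\le D-s.\tag{13}
$$

At most $L/8$ of these $L/4$ integers are not quiet. To see this, take the smallest such $s$ and a $t$ violating (13), discard $s,\dots,s+t-1$, and repeat. The resulting intervals $(s,s+t]$ are disjoint subsets of $(0,D]$, so their lengths sum to at most $XL/(8v)\le L/8$. Consequently,

$$
\Pr(\mathcal G)\le2\max_s\Pr(\mathcal G,\ s\text{ is quiet}).
$$

Fix $s$, and note that $s-1\ge B$. The first detection after $s$ occurs either at $D$ or before $T$. We treat these cases separately.

*Step 3: the first detection after $s$ is at $D$.* Since $X\le v$, the offset $D-s$ is one of the first $\lfloor v/c\rfloor$ entries of the plan at $s$. Also, $D$ is the $j$-th visit to $S$ after $T$ for some $0\le j\le v$, where $j=0$ means $D=T$. Finally, $L/2<T-s<2L$.

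Fix $j$. Let $\sigma_j$ be the time of the $j$-th visit to $S$ after time $0$, with $\sigma_0=0$. For $x\notin A$ and $r\ge0$, set

$$
q_r(x)=\int_AP(x,dy)\Pr\nolimits_y(\sigma_j=r),
$$

so that $\sum_rq_r\le q$. Starting from $x$, the probability that $A$ is first hit at a time in $(L/2,2L)$, and that the $j$-th subsequent visit to $S$ occurs at time $t$, is

$$
k_t(x)=\sum_{r:\ L/2<t-r<2L}Q^{t-r-1}q_r(x).
$$

We claim that $\|\sup_tk_t\|\le C\|g_B\|$. Write $r=iB+e(r)$ with $0\le e(r)<B$, and define

$$
G=\sum_{r\ge0}Q^{B-e(r)}Q^Bq_r .
$$

For $f\ge0$, self-adjointness and Lemma 1 give

$$
\langle G,f\rangle=\sum_r\langle Q^Bq_r,\,Q^{B-e(r)}f\rangle\le\langle g_B,Mf\rangle\le3\|g_B\|\,\|f\| .
$$

Hence $\|G\|\le3\|g_B\|$.

For fixed $t$, the sum defining $k_t$ involves at most $13$ values of $i$. In each term,

$$
t-r-1=\big[t-1-(i+2)B\big]+\big(B-e(r)\big)+B,
$$

and the bracket is nonnegative because $t-r-1\ge4B$. The terms with a given $i$ therefore sum to at most $Q^{t-1-(i+2)B}G\le MG$. Thus $k_t\le13\,MG$ for every $t$, and Lemma 1 proves the claim.

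Now condition on $\mathcal F_s$, and take a union bound over the plan entries and over $j$. By (F1), (11), Cauchy–Schwarz and (12), the probability of this case is at most

$$
\frac vc\,(1+v)\,\|g_{s-1}\|\cdot C\|g_B\|\le C\,\frac{v(1+v)}{cL}\,F(L/8).\tag{14}
$$

*Step 4: the first detection after $s$ is at a time $s+t<T$.* This detection is in $W$, so $v\ge X\ge1$. Let $\Delta\le L$ be the power of two with $\Delta\le t<2\Delta$, and put $w=16v\Delta/L$. By (13), the charge in $(s,s+t]$ is at most $w$. Therefore:

- $w\ge1$;
- $t$ is one of the first $\lfloor w/c\rfloor$ entries of the plan at $s$;
- there are at most $w$ visits to $W$ in $(s,s+t]$.

In addition, the target reaches $A$ within $2L$ slots after $s+t$.

Let $\theta=1-1/L$, and let $h(x)=\mathsf E_x[\theta^T]$ for $x\notin A$. Then $\Pr_x(T\le2L)\le\theta^{-2L}h(x)\le16h(x)$. By (11),

$$
\|h\|^2\le\int h\,d\pi=\sum_{r\ge1}\theta^r\Pr(b_0\in A,\ T>r)\le L\mu(L).\tag{15}
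$$

Fix $\Delta$ with $w\ge1$. To use the bound on the number of visits, we discount each visit to $W$. Put

$$
\rho=\frac1{2w},\qquad\kappa=1-\rho\mathbf 1_W,\qquad Nf=Q(\kappa f),\qquad y=Q(\rho\mathbf 1_Wh).
$$

On a path with at most $w$ visits to $W$, the product of the factors $\kappa$ is at least $1/2$.

Start the chain at $x\notin A$ and fix $t\in[\Delta,2\Delta)$. Consider the event that it avoids $A$ through time $t$, visits $W$ at most $w$ times in $(0,t]$, is in $W$ at time $t$, and then reaches $A$ within $2L$ slots. Its probability is at most

$$
32\,N^{t-1}Q(\mathbf 1_Wh)(x)=64w\,N^{t-1}y(x)\le64w\,M\big(N^{\Delta-1}y\big)(x).\tag{16}
$$

The last step uses $Nf\le Pf$ for $f\ge0$.

We next show that $\|N^{\Delta-1}y\|\le C\|h\|/\Delta$. Conditioning on the first step gives

$$
h=\theta(q+Qh)\ge\theta(Nh+y).
$$

Iterating this inequality,

$$
R:=\sum_{i\ge0}\theta^{i+1}N^iy\le h .
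$$

Moreover, $(I-\theta^2N^2)R=\theta y+\theta^2Ny\ge\theta y$. Hence, pointwise,

$$
0\le N^{\Delta-1}y\le\theta^{-1}N^{\Delta-1}(I-\theta^2N^2)R .
$$

The operator $N$ is a self-adjoint contraction on $L^2(\kappa\pi)$, since it is unitarily equivalent to $\kappa^{1/2}Q\kappa^{1/2}$ on $L^2(\pi)$. The two norms differ by a factor of at most $\sqrt2$. Also,

$$
\sup_{|z|\le1}|z|^{\Delta-1}(1-\theta^2z^2)\le\frac2{\Delta+1}+\frac2L\le\frac4\Delta .
$$

The spectral theorem now gives $\|N^{\Delta-1}y\|\le C\|R\|/\Delta\le C\|h\|/\Delta$, as required.

Condition on $\mathcal F_s$ and take a union bound over the first $\lfloor w/c\rfloor$ plan entries. By (11), (16) and Lemma 1, this value of $\Delta$ contributes at most

$$
\frac wc\cdot64w\cdot\|g_{s-1}\|\cdot\frac{C\|h\|}\Delta\le C\,\frac{v^2\Delta}{cL^2}\,\|g_{s-1}\|\,\|h\| .
$$

Since $F(L/8)\le8\mu(L)$, equations (12) and (15) give $\|g_{s-1}\|\,\|h\|\le C\mu(L)$. Summing over powers of two $\Delta\le L$ bounds this case by $Cv^2\mu(L)/(cL)$. Together with (14), this proves the lemma. ∎

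*Proof of Theorem 2.* Fix $\delta\le1/16$. On $\mathcal E$, call the excursion *cheap* if $X<\delta\varphi(T)$. Since $X\ge c$ and $\varphi(T)\le cT$, a cheap excursion has $T>16$. By (10), the excursions that are not cheap contribute at most $3J/\delta$ to $\mathsf E[\varphi(T);\mathcal E]$.

For cheap excursions with $L\le T<2L$, apply Lemma 2 with $v=\delta\varphi(2L)$. By (2), $v(1+v)\le4\delta cL$, and $v\ge1$ forces $cL\ge3/4$. With $L$ ranging over powers of two, we obtain

$$
\mathsf E[\varphi(T);\mathcal E]\le\frac{3J}\delta+C\delta\Big(\sum_{L\ge16}\varphi(2L)F(L/8)+\sum_{L:\ cL\ge3/4}\varphi(2L)\mu(L)\Big).\tag{17}
$$

Both sums are at most $C\operatorname{cap}(A)$. For the first, $\varphi(2t)\ge\sqrt2\,\varphi(t)$ and subadditivity give, for every value of $T$,

$$
\sum_{L\le8T}\varphi(2L)\le C\varphi(16T)\le C\varphi(T).
$$

For the second, $\varphi(2L)\le2\sqrt{cL}$. Summing geometric series and using (2),

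$$
\sum_{L:\ cL\ge3/4}\sqrt{cL}\,\min\{T/L,1\}\le C\min\{cT,\sqrt{cT}\}\le C\varphi(T).
$$

Taking expectations on $\{b_0\in A\}$ gives the two bounds.

Combining (9) and (17),

$$
\operatorname{cap}(A)\le6J/\delta+C_1\delta\operatorname{cap}(A)
$$

for an absolute constant $C_1$. Choose $\delta=\min\{1/16,\,1/(2C_1)\}$. Since $\operatorname{cap}(A)$ is finite, $\operatorname{cap}(A)\le12J/\delta$. Therefore

$$
\Phi(S)\le\pi(W)+\operatorname{cap}(A)\le(2+12/\delta)J .
$$

Summing over sensors completes the proof. ∎

**Remark III.2.** For reversible targets, Theorem 2 locates the energy–tracking tradeoff at every price $c$. By (6), the rule attains long-run error at most $\Phi$ with at most $\Phi/c$ awake sensors per slot. No autonomous policy improves on both of these numbers by more than a factor $2C_0$.

## IV. Results for Specific Networks

We first consider networks in which all cells look alike. Let $e^*(\varepsilon)$ be the infimum of the long-run number of awake sensors per slot, over autonomous policies with long-run miss rate at most $\varepsilon$. The upper bounds below are attained by the square-root rule, so the results also hold for the smaller class of non-communicating policies.

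**Corollary 1.** *Under the assumptions of Theorem 1, suppose that the return time $T$ has the same law at every cell, and put $\Gamma=\mathsf E\sqrt T$. Then for $0<\varepsilon<1$,*

$$
\frac{(1-\varepsilon)^3}4\,\Gamma^2\ \le\ e^*(\varepsilon)\ \le\ \frac2\varepsilon\,\Gamma^2 .
$$

*Proof.* The common value $m$ of the $m_\ell$ satisfies $\sqrt{2c}\,\Gamma-1\le m\le\sqrt{2c}\,\Gamma$. For the upper bound, take $c=\varepsilon^2/(2\Gamma^2)$ in (6). For the lower bound, take $c=2/((1-\varepsilon)^2\Gamma^2)$. Theorem 1 then gives

$$
\varepsilon+c\,e^*(\varepsilon)\ge1-\frac1{1+m}\ge\frac{1+\varepsilon}2,
$$

which rearranges to the claim. ∎

The mean return time is $n$ in every such network. It is the moment of order one half that distinguishes them.

**Corollary 2.** *Let the target perform simple random walk with holding probability $1/2$ on a $d$-dimensional discrete torus with equal sides and $n$ cells. For fixed $d$ and fixed $\varepsilon\in(0,1)$, as $n\to\infty$,*

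$$
e^*(\varepsilon)=\begin{cases}\Theta(\log^2n),&d=1,\\ \Theta(n/\log n),&d=2,\\ \Theta(n),&d\ge3.\end{cases}
$$

*Proof.* Let $U(\lambda)=\sum_{t\ge0}e^{-\lambda t}P^t(0,0)$. The renewal equation gives $1-\mathsf Ee^{-\lambda T}=1/U(\lambda)$. Since

$$
\sqrt t=\frac1{2\sqrt{\pi}}\int_0^\infty(1-e^{-\lambda t})\,\lambda^{-3/2}\,d\lambda,
$$

where $\pi$ denotes the numerical constant, we have

$$
\Gamma\asymp\int_0^\infty\frac{\lambda^{-3/2}}{U(\lambda)}\,d\lambda .
$$

The range $\lambda\ge1$ contributes $\Theta(1)$. For $\lambda\le1$, the standard estimate $P^t(0,0)\asymp(1+t)^{-d/2}+1/n$ gives

$$
U(\lambda)\asymp\gamma_d(\lambda)+\frac1{n\lambda},
$$

where $\gamma_1(\lambda)=\lambda^{-1/2}$, $\gamma_2(\lambda)=\log(e/\lambda)$, and $\gamma_d=1$ for $d\ge3$.

The two terms balance at $\lambda\asymp n^{-2}$, $(n\log n)^{-1}$ and $n^{-1}$, respectively. Splitting the integral there gives $\Gamma\asymp\log n$, $\sqrt{n/\log n}$ and $\sqrt n$. Now apply Corollary 1. ∎

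For comparison, a central controller tracks these walks without error using $2d+1$ awake sensors per slot, after locating the target once. A duty cycle that ignores the observations needs $(1-\varepsilon)n$. Losing the controller thus costs only a polylogarithmic factor on a ring, while in the plane autonomous sensors improve on duty cycling by only a logarithmic factor.

Next we allow coordination within groups.

**Corollary 3.** *Under the assumptions of Theorem 2, partition the sensors into groups of size at most $k$. Give each group a controller that knows the model, sees all observations of the group, and may wake any subset of the group in each slot. If the groups exchange no messages, then $J_H\ge\Phi/(C_0k)$. The long-run cost of the square-root rule is therefore within a factor $2C_0k$ of every such scheme.*

*Proof.* Replace a group by one sensor whose cell is the union of the members' cells, and which is awake whenever some member is. This sensor can simulate the group autonomously, and its cost is no larger. By Theorem 2, the group costs at least $\Phi(\bigcup_\ell S_\ell)/C_0$, where the union is over the group.

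It remains to show that $\Phi(\cdot)$ is monotone, because its value at the union is then at least the average of the values $\Phi(S_\ell)$ over the group. If $A'\subseteq A$, each gap between visits to $A'$ is a sum of gaps between visits to $A$. Subadditivity and (F2) give $\operatorname{cap}(A')\le\operatorname{cap}(A)$. For $S'\subseteq S$, replacing $A$ by $A\cap S'$ in (3) now gives $\Phi(S')\le\Phi(S)$. ∎

The linear dependence on $k$ cannot be improved in general. On the three-dimensional torus with $k=n$ and $c=1/n$, a controller has long-run cost at most $7/n$. By Corollary 2, every autonomous policy has cost $\Omega(1)$.

**Remark IV.1.** Reversibility cannot be dropped. Let $b_{t+1}=b_t+1\pmod n$ and $c=1/n$. A sensor that knows this model can stay awake until its first detection and then wake once every $n$ slots, so the network has long-run cost $1/n$. Under the square-root rule, every visit after the first finds an age of at least $n$ and is missed with probability at least $1-1/\sqrt3$. The ratio of the two costs is $\Omega(n)$.

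## V. Conclusions

For stationary reversible Markov targets, we determined the optimal cost of tracking with non-communicating sensors to within an absolute constant factor. A rule that uses only the age of the last detection attains this cost in the long run, without knowing or estimating the motion. In the simple model with nonnegative eigenvalues the factor is $4$. When all cells also have the same return-time law, the energy needed for a fixed error is of order $(\mathsf E\sqrt T)^2$.

The lower bounds use the fact that a sensor learns nothing between detections, and that each sensor is charged for misses in its own cell. They do not cover alerts handed from neighbor to neighbor, observations with false alarms, or overlapping sensors that are charged only when all of them miss. They also assume a stationary start. These settings, and the best constant in Theorem 2, are left for future work.
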